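# Approximate Equilibria between DEXs through Price Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an approximate Nash equilibrium can say about revenue in the game of Baggiani, Herdegen and Sánchez-Betancourt (2026), where decentralised exchanges (DEXs) compete through dynamic fees of either sign. We take a constant oracle price and equally spaced inventory grids, and let first the horizon $T$ and then the grid size $N$ grow. In a duopoly, the gain from deviating from the known closed-form fees has exact order $T/N$. Up to $O(1/N)$, these fees earn the lowest revenue rate compatible with a deviation gain of $o(T)$. We construct history-dependent fees whose deviation gain is bounded in $T$ and with which two identical pools multiply that rate by any factor strictly between $1$ and $\cosh^2(\theta/2)$. Here $\theta$ is proportional to the distance of the price curve from the affine functions. No fees raise joint revenue by a factor above $\cosh\theta$. With any number of pools, approximate equilibrium determines the limiting revenue if and only if all price curves are affine and the cross-sensitivities satisfy detailed balance.

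*Keywords:* automated market makers, dynamic fees, approximate equilibrium, tacit collusion.

*Mathematics Subject Classification (2020):* 91A15, 93E20, 91G15.

*JEL Classification:* C73, D43, G23.

## 1 Introduction

Automated market makers (AMMs) pay their liquidity providers through trading fees, and recent designs let these fees respond to the state of the market. When several pools list the same pair, the fees of one pool move its inventory and hence its quotes, which in turn move the order flow of the others. Fee setting is therefore a dynamic game.

Fritsch (2021) studies competition in static fees, and Baggiani et al. (2025) derive dynamic fees for a monopolist. Baggiani et al. (2026), henceforth BHS, formulate the dynamic game. They obtain closed-form fees by neglecting the effect of a rival's trades on a pool's value function. In their simulations, splitting liquidity among pools leaves total revenue almost unchanged and lowers revenue per pool. Ghasemlu (2026) treats competition in reduced form and refers to BHS for the equilibrium analysis. We know of no earlier bound on the gain from deviating from the closed-form fees, or on the revenue that more accurate approximate equilibria can produce.

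Two other strands of work are close to ours. The first concerns collusion, which Dutta and Madhavan (1997) and Cont and Xiong (2024) study in dealer markets. Radner (1980) shows that approximate equilibria of long finite games can be collusive. Fudenberg et al. (1994), Hörner et al. (2011) and Fudenberg and Yamamoto (2011) prove folk theorems under public monitoring, and we adapt their enforcement method. Such theorems leave open whether there is anything to collude on. In BHS a pool's fee does not enter its rival's order intensities, so the usual gain from raising fees together is absent. The second strand concerns price manipulation. Huberman and Stanzl (2004) and Schneider and Lillo (2019) use round trips to show that the absence of manipulation forces cross-impact to be linear and symmetric. Our cycles are related to their round trips, but they must benefit every player at once, without transfers.

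In this paper we call the largest gain from a unilateral deviation the *regret*. We hold the oracle price constant, as BHS do in their simulations, allow fees of either sign, and use equally spaced grids with $2N+1$ levels. We let $T\to\infty$ and then take $N$ large with the price range fixed. There are three findings.

First, in a duopoly the regret of the closed-form fees is asymptotic to an explicit positive constant times $T/N$ (Theorem 3.1). Up to $O(1/N)$, their revenue rate is one that a pool can secure against any behaviour of its rival.

Second, better accuracy does not rescue the revenue prediction. With regret bounded in $T$, two identical pools can multiply their revenue by any factor in $(1,\cosh^2(\theta/2))$. The index $\theta$ is the product of the cross-sensitivity, the trade size and the uniform distance of the price curve from the affine functions. The factor for joint revenue cannot exceed $\cosh\theta$, so the construction approaches at least half of the largest possible gain. For strictly convex price curves it is asymptotically optimal as the cross-sensitivity grows (Theorem 5.3). In particular, on a wide price range each of two constant product pools can earn more than a monopolist (Section 6).

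Third, we determine when the prediction does hold. With two pools, all profiles with regret $o(T)$ have the same limiting revenue exactly when both prices are affine in inventory (Theorem 5.2). With more pools, the cross-sensitivities must also satisfy detailed balance (Theorem A.1).

Section 2 sets up the two-player model and Section 3 analyses the closed-form fees. Section 4 shows how a revenue target is enforced, Section 5 constructs the cycles, and Section 6 evaluates the bounds. Appendix A treats $M$ players.

## 2 Two-player model

There are $M=2$ pools $i\in\{a,b\}$, and $j$ denotes the rival of $i$. Pool $i$ holds $y^{i,0}+\Delta^ix^i$ units of the risky asset, where $\Delta^i>0$ is its trade size. The state is $x\in\mathcal X:=\{-N,\dots,N\}^M$.

The marginal exchange rate of pool $i$ is $z_i(x^i/N)$. The *price curve* $z_i$ is positive and $C^2$ on a neighbourhood of $[-1,1]$, with $z_i'<0$. The exchange rates for selling to and buying from the pool are
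$$Z^i_\pm(x^i):=\int_0^1z_i\big((x^i\pm v)/N\big)\,dv .$$
This formula also defines the quotes at the ends of the grid. Increasing $N$ deepens the pools while keeping their price ranges and trade sizes. A constant product pool on the price range $[Z_{\min},Z_{\max}]$ has
$$z(u)=\Big(\tfrac{1-u}2Z_{\max}^{-1/2}+\tfrac{1+u}2Z_{\min}^{-1/2}\Big)^{-2}.\tag{2.1}$$

Let $s$ be the oracle price, let $\lambda^{i,\pm},k^{i,0},k^{i,j}>0$, and put $k^i:=k^{i,0}+k^{i,j}$. If pool $i$ charges the fees $\mathfrak p^i,\mathfrak m^i\in\mathbb R$, then sell and buy orders reach it with intensities
$$\lambda^{i,+}\exp\Big(\Delta^i\big[k^i(1-\mathfrak p^i)Z^i_+-k^{i,0}s-k^{i,j}Z^j_+\big]\Big)\mathbf 1_{\{x^i<N\}},$$
$$\lambda^{i,-}\exp\Big(\Delta^i\big[k^{i,0}s+k^{i,j}Z^j_--k^i(1+\mathfrak m^i)Z^i_-\big]\Big)\mathbf 1_{\{x^i>-N\}}.$$
These orders change $x^i$ by $+1$ and $-1$, and they pay $\mathfrak p^iZ^i_+\Delta^i$ and $\mathfrak m^iZ^i_-\Delta^i$, as in the HJB equations of BHS.

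A strategy is a bounded pair of fees that is predictable on the canonical space of the state process $X$. Given a profile of strategies, let $J^i_T$ be $k^i$ times the expected fees collected by pool $i$ on $[0,T]$. The regret $R^i_T$ is the supremum of the increase in $J^i_T$ over all deviations of pool $i$. The initial state is arbitrary.

Throughout, $N$ is large. Constants $c,C$ and those in $O(\cdot)$ do not depend on $N$ or $T$. We write $O_N(1)$ for a term that is bounded in $T$ for fixed $N$.

It is convenient to treat the intensities as the controls. A *trade* is a triple $\tau=(x,i,\pm)$ with $x':=x\pm\mathbf e_i\in\mathcal X$, and $D_\tau\beta:=\beta(x')-\beta(x)$. Let $\mathcal T_i(x)$ be the trades of pool $i$ at $x$, and $\mathcal T_{-i}(x)$ the other trades at $x$. Let $\mu_\tau$ be the intensity of $\tau$ when it pays $1/k^i$. A payment of $f/k^i$ gives intensity $\mu_\tau e^{1-f}$. Choosing the intensity $\nu>0$ therefore adds to $J^i_T$ at the rate
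$$r_\tau(\nu):=\nu\big(1+\log(\mu_\tau/\nu)\big).$$

Define $\lambda_i:=\sqrt{\lambda^{i,+}\lambda^{i,-}}/e$, $\kappa_{ij}:=k^{i,j}\Delta^i$, the midquote $\bar Z^j:=(Z^j_++Z^j_-)/2$, and
$$F_i:=-\sum_{j\ne i}\kappa_{ij}\bar Z^j,\qquad \omega_i:=\frac12\sum_{j\ne i}\kappa_{ij}(Z^j_--Z^j_+)\in[0,C/N].$$
Neither function depends on $x^i$. Let $\Phi_i$ be a function of $x^i$ with increments
$$\Phi_i(n+1)-\Phi_i(n)=\Delta^i\big(k^iZ^i_+(n)-k^{i,0}s\big)+\tfrac12\log(\lambda^{i,+}/\lambda^{i,-}).$$
Since $Z^i_-(n)=Z^i_+(n-1)$, we obtain
$$\mu_\tau=\lambda_i\exp\big(\omega_i(x)\pm F_i(x)+D_\tau\Phi_i\big),\qquad\tau=(x,i,\pm).\tag{2.2}$$

With $h(\nu|m):=\nu\log(\nu/m)-\nu+m\ge0$, we have for every $\xi\in\mathbb R$
$$r_\tau(\nu)+\nu\xi=\mu_\tau e^\xi-h(\nu|\mu_\tau e^\xi).\tag{2.3}$$
Dynkin's formula then gives, for every $\beta:\mathcal X\to\mathbb R$ and every profile with intensities $\nu$,
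$$J^i_T+\mathbb E[\beta(X_T)-\beta(X_0)]=\mathbb E\int_0^T\Big[H_i(X_t,\beta)-\sum_{\tau\in\mathcal T_i(X_t)}h(\nu_\tau|\mu_\tau e^{D_\tau\beta})\Big]dt,\tag{2.4}$$
where
$$H_i(x,\beta):=\sum_{\tau\in\mathcal T_i(x)}\mu_\tau e^{D_\tau\beta}+\sum_{\tau\in\mathcal T_{-i}(x)}\nu_\tau D_\tau\beta .$$

**Lemma 2.1.** *(i) Pool $i$ has a strategy that earns $J^i_T\ge(2\lambda_i-C/N)T-O_N(1)$ against all rival strategies.*

*(ii) For weights $c_i>0$ and $\beta:\mathcal X\to\mathbb R$, uniformly over all profiles,*
$$\sum_ic_iJ^i_T\le T\max_x\sum_i\sum_{\tau=(x,i,\pm)}c_i\lambda_ie^{\omega_i\pm F_i+D_\tau\beta/c_i}+O_N(1).$$

*Proof.* (i) Take $\beta=-K(x^i)^2/N$ and play $\nu_\tau=\mu_\tau e^{D_\tau\beta}$. The integrand in (2.4) is then the total intensity of pool $i$. If $|x^i|<N$, the two intensities have product at least $\lambda_i^2e^{-(C+2K)/N}$ by (2.2), so their sum is at least $2\lambda_i-O(1/N)$. If $|x^i|=N$, the single intensity is at least $e^K\mu_\tau$. The $\mu_\tau$ are bounded below uniformly in $N$, so this exceeds $2\lambda_i$ for a fixed large $K$.

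(ii) Apply Dynkin's formula to $\beta-\sum_ic_i\Phi_i$. For each trade of pool $i$, use (2.2) and (2.3) with $\xi=D_\tau\beta/c_i-D_\tau\Phi_i$. ∎

A *stationary profile* assigns a constant $\nu_\tau>0$ to each trade. The state is then an irreducible Markov chain with generator $\mathcal L^\nu$. Put $r^i(x):=\sum_{\tau\in\mathcal T_i(x)}r_\tau(\nu_\tau)$, and let the *revenue rate* $\rho^i(\nu)$ be its mean under the invariant law. There is a *bias* $\beta^i$, unique up to a constant, with $r^i+\mathcal L^\nu\beta^i=\rho^i(\nu)$.

**Lemma 2.2.** *Fix stationary intensities for the rivals of pool $i$. Then $H_i(\cdot,\beta)$ equals a constant $g$ for some $\beta$. The stationary reply $\nu_\tau=\mu_\tau e^{D_\tau\beta}$ has revenue rate $g$ and bias $\beta$, and no strategy earns more than $gT+O_N(1)$.*

We call this reply the *best response*.

*Proof.* Let $\mathcal L$ be the generator obtained when pool $i$ uses intensity $1$. Each function $\xi\mapsto\mu_\tau e^\xi-\xi$ is bounded below. An upper bound on $H_i(\cdot,\beta)$ therefore gives an upper bound on $\mathcal L\beta$. Since $\mathcal L\beta$ has mean zero under a positive invariant law, it is then bounded, and so is $\beta$ modulo constants. Hence $\max_xH_i(x,\beta)$ attains its minimum over $\beta$.

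Choose a minimiser with the fewest maximising states. If $H_i(\cdot,\beta)$ is not constant, some trade leads from a maximising state $x$ to a non-maximising state $x'$. Lowering $\beta(x')$ slightly lowers $H_i$ at $x$, keeps it below the maximum at $x'$, and does not raise it elsewhere. This contradicts the choice of $\beta$. The remaining claims follow from (2.3) and (2.4). ∎

## 3 Closed-form fees

The fees in Theorem 2.2 of BHS correspond to the intensities $\mu_\tau w^i(t,x')/w^i(t,x)$, where
$$\partial_tw^i(t,x)+\sum_{\tau\in\mathcal T_i(x)}\mu_\tau w^i(t,x')=0,\qquad w^i(T,\cdot)=1.$$
For fixed $x^j$ this is a linear system with an irreducible non-negative matrix. As in Guéant et al. (2013), its long-horizon behaviour is given by the Perron eigenvector.

Put $\eta:=\pi/(2N+2)$ and $\phi(n):=\cos(\eta n)$. By (2.2), the Perron eigenvector is $e^{\beta}$ with
$$\beta:=\log\phi(x^i)-x^iF_i-\Phi_i.\tag{3.1}$$
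As $T-t\to\infty$, the intensities therefore converge exponentially fast to
$$\nu^\infty_{i,\pm}(x):=\lambda_ie^{\omega_i}\phi(x^i\pm1)/\phi(x^i).$$
At every state, including the ends of the grid,
$$\nu^\infty_{i,+}+\nu^\infty_{i,-}=2\lambda_ie^{\omega_i}\cos\eta,\qquad\nu^\infty_{i,+}-\nu^\infty_{i,-}=-2\lambda_ie^{\omega_i}\sin\eta\,\tan(\eta x^i).\tag{3.2}$$

**Theorem 3.1.** *For two pools using the closed-form fees, the limits below exist and*
$$\lim_{T\to\infty}\frac{J^i_T}T=2\lambda_i+O(1/N),$$
$$\lim_{N\to\infty}\lim_{T\to\infty}\frac{NR^i_T}T=\kappa_{ij}\lambda_j\int_{-1}^1\Big|\frac{d}{du}\Big(z_j'(u)\cos^2\frac{\pi u}2\Big)\Big|\,du\ \ge\ 2\kappa_{ij}\lambda_j|z_j'(0)|>0.$$

*Proof.* The distance between the closed-form intensities and $\nu^\infty$ has time integral $O_N(1)$. Apply Dynkin's formula to the bias of $\nu^\infty$, and (2.4) to the function from Lemma 2.2. This shows that $J^i_T/T\to\rho^i(\nu^\infty)$, and that $R^i_T/T$ converges to the largest increase of $\rho^i$ over stationary deviations from $\nu^\infty$.

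*Step 1: revenue.* Let $\nu'$ be a stationary deviation of pool $i$, and let $\mathbb E'$ denote expectation under the resulting invariant law. By (2.4) with (3.1), its revenue rate is
$$\mathbb E'\Big[2\lambda_ie^{\omega_i}\cos\eta+x^iA-\sum_\pm h(\nu'_{i,\pm}|\nu^\infty_{i,\pm})\Big],\qquad A(x):=-\sum_{\tau\in\mathcal T_{-i}(x)}\nu^\infty_\tau D_\tau F_i.\tag{3.3}$$
The profile $\nu^\infty$ is reversible with respect to $\prod_l\phi(x^l)^2$. For $\nu'=\nu^\infty$, each rival trade therefore cancels its reverse in $\mathbb E'[x^iA]$, and only the first term of (3.3) remains. This proves the first claim.

*Step 2: upper bound on the regret.* Under any stationary deviation, the flows between the levels $x^j=n$ and $x^j=n+1$ balance. Hence $\mathbb E'[e^{\omega_j}\mathbf 1_{\{x^j=n\}}]$ is proportional to $\phi(n)^2$. Uniformly in $n$ and $\nu'$,
$$\mathbb P'(x^j=n)=\big(1+O(1/N)\big)\frac{\phi(n)^2}{N+1}.\tag{3.4}$$
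Since $e^{\omega_i}-1=O(1/N)$ depends only on $x^j$, a deviation changes the first term of (3.3) by $O(N^{-2})$.

By (3.2) and Taylor's formula, $|N^2A|\le C(1+|\tan\eta x^j|)$. Moreover, $N^2A-Q(x^j/N)\to0$ uniformly for $x^j/N$ in compact subsets of $(-1,1)$, where
$$Q(u):=\kappa_{ij}\lambda_j\big(z_j''(u)-\pi z_j'(u)\tan(\pi u/2)\big).$$
By (3.4) we have $\mathbb E'[(N^2A)^2]\le C$. Thus, uniformly in $\nu'$,
$$N\,\mathbb E'[x^iA]\le\mathbb E'|N^2A|\longrightarrow\int_{-1}^1|Q(u)|\cos^2(\pi u/2)\,du.$$
This integral is the constant in the theorem.

*Step 3: lower bound on the regret.* Fix a $C^2$ function $g:[-1,1]\to[-1,1]$. Put $\delta:=x^i/N-g(x^j/N)$ and $\epsilon:=N^{-3/4}$, and deviate to $\nu'_{i,\pm}:=\nu^\infty_{i,\pm}e^{\mp\epsilon\delta}$. The last term of (3.3) is $O(\epsilon^2)=o(1/N)$.

We show that $\delta$ is small. Since
$$-\delta\tan(\eta x^i)\le(1-|x^i|/N)\,|\tan\eta x^i|\le C,$$
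the identities (3.2) give $\delta(\nu'_{i,+}-\nu'_{i,-})\le-c\epsilon\delta^2+C/N$. The generator $\mathcal L'$ of the deviated chain therefore satisfies
$$\mathcal L'(\delta^2)\le-\frac{2c\epsilon}N\delta^2+\frac C{N^2}\big(1+|\tan\eta x^j|\big).$$
The left side has mean zero, so $\mathbb E'[\delta^2]\le C/(\epsilon N)\to0$. By the Cauchy–Schwarz inequality and (3.4),
$$N\,\mathbb E'[x^iA]=\mathbb E'\big[(g(x^j/N)+\delta)N^2A\big]\longrightarrow\int_{-1}^1g(u)Q(u)\cos^2(\pi u/2)\,du.$$
The supremum over $g$ matches the upper bound. Finally, $z_j'(u)\cos^2(\pi u/2)$ vanishes at $\pm1$, so its total variation is at least $2|z_j'(0)|$. ∎

**Remark 3.2.** By Lemma 2.1(i), every family of profiles with regret $o(T)$ has $\liminf_TJ^i_T/T\ge2\lambda_i-C/N$. The revenue of the closed-form fees is thus the lowest possible, up to $O(1/N)$.

## 4 Self-enforcing fees

We now show that any feasible improvement on the rates $2\lambda_i$ can be sustained with bounded regret. The pools keep a public score $W\in\mathbb R^M$, computed from the trade history. The score makes the prescribed fees optimal, as the contracts of El Euch et al. (2021) do for a single market maker. Incentives are provided by tangential moves of the score, following Fudenberg et al. (1994), and the score is steered towards zero as in Blackwell (1956).

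**Proposition 4.1.** *There is a constant $C_0$, independent of $N$, with the following property. Suppose that $\rho_*\in\mathbb R^M$ and a stationary profile $\nu^\circ$ satisfy*
$$2\lambda_i+C_0/N<\rho^i_*<\rho^i(\nu^\circ)\quad\text{for all }i.$$
*Then there is a profile, independent of $T$, with $J^i_T=\rho^i_*T+O_N(1)$ and $R^i_T=O_N(1)$ for all $i$.*

*Proof. Step 1: a profile for each direction.* For each unit vector $n$ we choose a stationary profile $\nu$ with $n\cdot\rho(\nu)>n\cdot\rho_*$.

- If $n=\mathbf e_i$, the rivals play $\nu^\circ$ and pool $i$ plays its best response.
- If $n=-\mathbf e_i$, the rivals use intensity $1/N$ and pool $i$ plays its best response. For $\beta=-x^iF_i-\Phi_i$ we have $|D_\tau\beta|\le C$ on rival trades, so $H_i(\cdot,\beta)\le2\lambda_i+C_0/N$. By (2.4), $\rho^i(\nu)<\rho^i_*$.
- For any other $n$ with non-negative coordinates, take $\nu^\circ$.
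- For any remaining $n$, choose $i$ with $n_i<0$. Give pool $i$ a large constant intensity and its rivals intensity $1$. As the former grows, $\rho^i\to-\infty$ while the other rates stay bounded.

Let $\beta=(\beta^i)_i$ be the vector of biases of the chosen profile. For a trade $\tau$ of pool $i$, put
$$\xi_\tau:=D_\tau\beta+\Big(\log\frac{\nu_\tau}{\mu_\tau}-D_\tau\beta^i\Big)\frac{\mathbf e_i-n_in}{1-n_i^2}.$$
If pool $i$ plays its best response, the bracket vanishes by Lemma 2.2 and we omit the second term. In all cases,
$$\nu_\tau=\mu_\tau e^{\xi^i_\tau},\qquad n\cdot\xi_\tau=n\cdot D_\tau\beta.\tag{4.1}$$

The profile chosen for a direction $n_0$ also works on a compact neighbourhood of $n_0$ that contains no vector $\pm\mathbf e_i$ other than possibly $n_0$. On that neighbourhood $\xi$ is bounded. A finite subcover of the sphere gives a Borel map $n\mapsto(\nu,\beta,\xi)$ satisfying (4.1), with finitely many values of $(\nu,\beta)$, with $\xi$ bounded, and with $n\cdot(\rho(\nu)-\rho_*)\ge\delta>0$. From here on, constants may depend on $N$.

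*Step 2: the strategies.* Divide time into blocks of length $L$ and set $W_0=0$. On $(mL,(m+1)L]$, the pools play the profile attached to $n=W_{mL}/|W_{mL}|$, with a fixed choice of $n$ if $W_{mL}=0$. When a trade $\tau$ occurs, $W$ jumps by $\xi_\tau$. Between trades,
$$\dot W_t=\rho_*-r(X_t)-\sum_{\tau\text{ at }X_t}\nu_\tau\xi_\tau,$$
where $r=(r^i)_i$ and $\nu$ refer to the prescribed profile. This defines bounded predictable fees along every trade history. Let $\mathbb P$ be the resulting law.

*Step 3: the score has a bounded exponential moment.* Let $Y:=W_{(m+1)L}-W_{mL}$. By (4.1) and the equation for the bias,
$$n\cdot Y=L\,n\cdot(\rho_*-\rho(\nu))+n\cdot\big(\beta(X_{(m+1)L})-\beta(X_{mL})\big).$$
Fix $L$ so large that this is always at most $-1$. Then
$$|W_{(m+1)L}|-|W_{mL}|\le\min\Big\{|Y|,\ -1+\frac{|Y|^2}{2|W_{mL}|}\Big\}.$$
The intensities and jumps are bounded. Given the past, the largest displacement of $W$ in a block is therefore stochastically dominated by $S:=C(1+\Pi)$, where $\Pi$ is a fixed Poisson variable. By dominated convergence there is $\Lambda$ with
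$$\mathbb E\exp\min\{S,-1+S^2/(2\Lambda)\}\le1/2.$$
Splitting according to whether $|W_{mL}|\ge\Lambda$ gives
$$\mathbb Ee^{|W_{(m+1)L}|}\le\tfrac12\mathbb Ee^{|W_{mL}|}+e^\Lambda\,\mathbb Ee^S.$$
Hence $K:=\sup_t\log\mathbb Ee^{|W_t|}<\infty$.

*Step 4: revenue and regret.* We have $\mathbb EW^i_T=\rho^i_*T-J^i_T$, so $|J^i_T-\rho^i_*T|\le K$. Suppose pool $i$ deviates to intensities $\nu'$, with law $\mathbb P'$ and revenue $J'$. By (2.3) and (4.1),
$$J'+\mathbb E'W^i_T=\rho^i_*T-\mathbb E'\int_0^T\sum_{\tau\in\mathcal T_i(X_t)}h(\nu'_\tau|\nu_\tau)\,dt.$$
By Girsanov's theorem for point processes, the last expectation equals $\mathbb E'\log(d\mathbb P'/d\mathbb P)$ on $[0,T]$. Jensen's inequality gives
$$J'-\rho^i_*T=\mathbb E'\Big[-W^i_T-\log\frac{d\mathbb P'}{d\mathbb P}\Big]\le\log\mathbb Ee^{-W^i_T}\le K.$$
Thus $R^i_T\le2K$ for every $T$. ∎

**Remark 4.2.** The profile does not depend on $T$, so it is an exact Nash equilibrium for long-run average revenue. We do not estimate how $K$ depends on $N$.

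## 5 Price cycles

A pool can charge more if it accumulates the asset while its rival's price is low and releases it while that price is high. Around a small cycle of the two inventories, one pool gains in this way and the other loses. The ratio of gain to loss depends on the slopes of the price curves. If the slopes vary, two opposite cycles in different places can leave both pools ahead.

A *loop* is a closed piecewise linear path $u:[0,P]\to[-1,1]^M$. Define $\alpha_i(t)$ by $\dot u_i=2\lambda_i\sinh\alpha_i$, and put
$$G_i:=-\sum_{j\ne i}\kappa_{ij}\oint z_j(u_j)\,du_i,\qquad V_i:=\frac{G_i}P+\frac{2\lambda_i}P\int_0^P(\cosh\alpha_i-\alpha_i\sinh\alpha_i)\,dt.$$

**Lemma 5.1.** *Fix a loop and $\delta>0$. For all large $N$ there is a stationary profile with $\rho^i\ge V_i-\delta$ for all $i$.*

*Proof.* For weights $p>0$ on states and flows $q\ge0$ on trades, define
$$\Psi_i(p,q):=\sum_x\sum_{\tau=(x,i,\pm)}q_\tau\Big(1+\omega_i(x)\pm F_i(x)+\log\frac{\lambda_ip(x)}{q_\tau}\Big).$$
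This function is continuous and concave. Call $q$ *balanced* if inflow equals outflow at every state. If $q>0$ is balanced, the profile $\nu_\tau=q_\tau/p(x)$ has invariant law $p/|p|$, where $|p|:=\sum_xp(x)$. The terms $q_\tau D_\tau\Phi_i$ sum to zero, so (2.2) gives $\rho^i(\nu)=\Psi_i(p,q)/|p|$. Adding a small constant to $q$ preserves balance, so it suffices to find a suitable balanced $q\ge0$.

By continuity of $V_i$, we may shrink the loop into the open cube. Let $\chi$ be a smooth probability density supported so close to $0$ that every $\chi_t:=\chi(\cdot-u(t))$ is supported in the open cube. Let $B_x$ be the cube of side $1/N$ centred at $x/N$, and let $B_\tau$ be the common face of $B_x$ and $B_{x'}$. For $\epsilon>0$ put
$$p_t(x):=N^{-M}\big(\chi_t(x/N)+\epsilon\big),\qquad q_{t,\tau}:=\frac{\lambda_ie^{\pm\alpha_i(t)}}N\int_{B_\tau}\chi_t .$$
Let $(p,q)$ be the average of $(p_t,q_t)$ over $[0,P]$. By the divergence theorem, the net outflow of $q_t$ at $x$ is
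$$\frac1N\int_{B_x}\dot u\cdot\nabla\chi_t=-\frac1N\frac d{dt}\int_{B_x}\chi_t.$$
The loop is closed, so $q$ is balanced.

As $N\to\infty$, we have $|p|\to1+2^M\epsilon$. The Riemann sums $\Psi_i(p_t,q_t)$ converge, uniformly in $t$, to
$$\int\chi_t(v)\sum_\pm\lambda_ie^{\pm\alpha_i}\Big(1\mp\alpha_i\mp\sum_{j\ne i}\kappa_{ij}z_j(v_j)+\log\frac{\chi_t(v)+\epsilon}{\chi_t(v)}\Big)dv.$$
The logarithm is non-negative, so this is at least
$$2\lambda_i(\cosh\alpha_i-\alpha_i\sinh\alpha_i)-\dot u_i\sum_{j\ne i}\kappa_{ij}\int\chi_t(v)z_j(v_j)\,dv.$$
By concavity, $\Psi_i(p,q)$ is at least the average of $\Psi_i(p_t,q_t)$. It remains to take $\epsilon$ and the support of $\chi$ small. ∎

We call a factor $\gamma>1$ *sustainable* if, for all large $N$, there is a profile with
$$J^i_T=2\lambda_i\gamma T+O_N(1)\quad\text{and}\quad R^i_T=O_N(1)\qquad\text{for all }i.$$
By Theorem 3.1, $\gamma$ measures revenue relative to the closed-form fees. By Proposition 4.1 and Lemma 5.1,
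$$\gamma>1\text{ is sustainable if some loop has }V_i>2\lambda_i\gamma\text{ for all }i.\tag{5.1}$$

Write $z[I]$ for the slope of the chord of $z$ over an interval $I$. The boundary of a rectangle $I\times I'$, traversed anticlockwise, has
$$(G_a,G_b)=|I|\,|I'|\,\big(\kappa_{ab}z_b[I'],\,-\kappa_{ba}z_a[I]\big).\tag{5.2}$$

**Theorem 5.2.** *(i) Suppose that $z_a$ and $z_b$ are affine on $[-1,1]$. Then every family of profiles with $R^a_T,R^b_T=o(T)$ satisfies $\limsup_T|J^i_T/T-2\lambda_i|\le C/N$ for both pools.*

*(ii) Otherwise there is $\gamma_0>1$ such that every $\gamma\in(1,\gamma_0)$ is sustainable.*

*Proof.* (i) Choose $c_a,c_b>0$ with $c_a\kappa_{ab}z_b'=c_b\kappa_{ba}z_a'$, and put
$$\beta(x):=\sum_i\sum_{j\ne i}c_i\kappa_{ij}\Big(z_j(0)\,x^i+\frac{z_j'\,x^ix^j}{2N}\Big).\tag{5.3}$$
Then $D_\tau\beta/c_i=\mp F_i+O(1/N)$ for $\tau=(x,i,\pm)$. Lemma 2.1(ii) gives
$$\sum_ic_iJ^i_T\le\Big(\sum_i2c_i\lambda_i+C/N\Big)T+O_N(1).$$
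Combining this with the lower bound for each pool in Remark 3.2 proves the claim.

(ii) All chord slopes are non-zero, and one of the curves has two different chord slopes. Hence (5.2) gives two linearly independent vectors. Some rational combination of them has both coordinates positive, and therefore so does some integer combination. Traverse the two rectangles with these multiplicities and orientations, joining them by a segment travelled once in each direction. The resulting loop has $G_a,G_b>0$.

Slowing the loop down to period $P$ leaves $G_i$ unchanged and makes $\alpha_i=O(1/P)$. Thus $V_i=2\lambda_i+G_i/P-O(P^{-2})>2\lambda_i$ for large $P$, and (5.1) applies. ∎

We next determine the size of the gain when the pools have identical parameters $z,\lambda,\kappa$. Define
$$d:=\min_{\ell\text{ affine}}\ \max_{[-1,1]}|z-\ell|,\qquad\theta:=\kappa d.$$
We call $\gamma$ a *ceiling* if, for all large $N$, we have $J^a_T+J^b_T\le4\lambda\gamma T+O_N(1)$ uniformly over all profiles, whatever their regret.

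**Theorem 5.3.** *Consider two identical pools.*

*(i) Every $\gamma$ with $1<\gamma<\cosh^2(\theta/2)$ is sustainable.*

*(ii) Every $\gamma>\cosh\theta$ is a ceiling.*

*(iii) Fix a strictly convex $z$ and $\delta>0$. For all sufficiently large $\kappa$, the number $(1+\delta)\cosh^2(\theta/2)$ is a ceiling.*

*Proof.* Let $\ell(v)=\ell_0+\ell_1v$ be the best affine approximation of $z$, and let $\hat z:=z-\ell$.

(i) We may assume $d>0$. By Chebyshev's equioscillation theorem, there are points $v_1<v_2<v_3$ at which $\hat z$ takes the values $\pm d$ with alternating signs. Consider the rectangle $[v_2,v_3]\times[v_1,v_2]$. The affine part of $z$ cancels in the sum of the coordinates of (5.2), so
$$|G_a+G_b|=\kappa\,\big|(v_3-v_2)(\hat z(v_2)-\hat z(v_1))-(v_2-v_1)(\hat z(v_3)-\hat z(v_2))\big|=2\theta(v_3-v_1).$$
Orient the rectangle so that the sum is positive. Starting from $(v_2,v_2)$, traverse it once, and then traverse its image under the exchange of the two pools. This figure eight has $G_a=G_b=2\theta(v_3-v_1)$ and length $4(v_3-v_1)$.

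Travel at speed $2\lambda\sinh\theta$. Then $G_i/P=\lambda\theta\sinh\theta$. Each pool has $|\alpha_i|=\theta$ for half of the time and $\alpha_i=0$ for the other half. Hence
$$V_i=\lambda\theta\sinh\theta+\lambda(\cosh\theta-\theta\sinh\theta)+\lambda=2\lambda\cosh^2(\theta/2),$$
and (5.1) applies.

(ii) For a smooth function $\psi$, apply Lemma 2.1(ii) with $c_a=c_b=1$ and
$$\beta(x)=\kappa\ell_0(x^a+x^b)+\kappa\ell_1x^ax^b/N+N\psi(x/N).$$
This gives $J^a_T+J^b_T\le\big(2\lambda U(\psi)+O(1/N)\big)T+O_N(1)$, where
$$U(\psi):=\max_{u\in[-1,1]^2}\Big[\cosh\big(\kappa\hat z(u_b)-\partial_a\psi(u)\big)+\cosh\big(\kappa\hat z(u_a)-\partial_b\psi(u)\big)\Big].$$
The claim follows from $U(0)=2\cosh\theta$.

(iii) By strict convexity, the set $\Sigma:=\{v\in[-1,1]:|\hat z(v)|=d\}$ has three points. Let $\varsigma$ denote the sign of $\hat z$. Let $0\le\chi\le1$ be a smooth function on $\mathbb R^2$ that equals $1$ near $0$. Choose it supported in a square centred at $0$ whose side is less than the smallest gap in $\Sigma$. With $g(t):=\epsilon\arctan(t/\epsilon)$, put
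$$\psi(u):=\sum_{v\in\Sigma^2}\chi(u-v)\big[\varsigma(v_b)\,g(u_a-v_a)+\varsigma(v_a)\,g(u_b-v_b)\big].$$
We have $g'\ge0$, $g'(0)=1$ and $|g|\le2\epsilon$. Therefore
$$\varsigma(u_j)\,\partial_i\psi(u)\ge-C\epsilon\quad\text{if }u_j\in\Sigma,\qquad\varsigma(u_j)\,\partial_i\psi(u)=1\quad\text{if }u\in\Sigma^2,$$
where $C$ depends only on $\chi$.

Let $\kappa\to\infty$ along any sequence for which maximisers in $U(\psi)$ converge, say to $u$. Multiply the term of pool $i$ by $2e^{-\theta}$. If $u_j\notin\Sigma$, the product tends to $0$. Otherwise its upper limit is at most $\exp(-\varsigma(u_j)\partial_i\psi(u))$. Hence
$$\limsup_{\kappa\to\infty}2e^{-\theta}U(\psi)\le\max\{e^{C\epsilon},2/e\}=e^{C\epsilon}.$$
Every $\gamma>U(\psi)/2$ is a ceiling, and $e^\theta/4\le\cosh^2(\theta/2)$. It suffices to choose $\epsilon$ with $e^{C\epsilon}<1+\delta$. ∎

**Remark 5.4.** Since $\cosh\theta-1=2(\cosh^2(\theta/2)-1)$, parts (i) and (ii) determine the largest sustainable gain to within a factor of two, for every price curve.

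## 6 Numerical results

The constant product curve (2.1) is strictly convex, so $2d$ is the largest gap between the curve and its chord. Maximising this gap gives
$$2d=Z_{\max}+Z_{\min}+\sqrt{Z_{\max}Z_{\min}}-3\Big(\tfrac14Z_{\max}Z_{\min}\big(\sqrt{Z_{\max}}+\sqrt{Z_{\min}}\big)^2\Big)^{1/3}.$$
The baseline of BHS has $k^{a,b}=2$ and trade size close to $1/4$. The table evaluates the bounds of Theorem 5.3 for $\kappa=1/2$.

| Price range | $\theta$ | $\cosh^2(\theta/2)$ | $\cosh\theta$ |
|---|---|---|---|
| $[98,102]$ | 0.0075 | 1.000014 | 1.000028 |
| $[80,125]$ | 0.94 | 1.24 | 1.47 |
| $[64,144]$ | 3.01 | 5.6 | 10.2 |
| $[50,200]$ | 9.50 | $3.3\times10^3$ | $6.7\times10^3$ |

The first row is the range simulated by BHS, on which the curve is almost affine. Their experiments use $T=1$, $N=20$ and a grid that is equally spaced in price, so our limits do not apply to them directly. Their finding that total revenue hardly changes is nevertheless consistent with this row. The very large values in the last row reflect the exponential form of the intensities.

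On wider ranges the comparison with monopoly can reverse. By Lemma 2.1(ii) with one pool and $\beta=0$, a monopolist with sensitivity $k$ collects cash at a long-run rate of at most $2\lambda/k$, whatever its depth. BHS compare it with duopolists that have the same baseline intensities and $k^{i,0}=k^{i,j}=k$. Under a sustainable factor $\gamma$, each duopolist collects cash at rate $\lambda\gamma/k$. If $\cosh\theta>3$, as in the last two rows, some $\gamma>2$ is sustainable. Each of the two pools then earns more than a monopolist holding all the liquidity.

## 7 Conclusion

For long horizons, fine equally spaced grids and a constant oracle price, we bounded the revenue that approximate equilibria of the fee game can generate. In a duopoly the closed-form fees have regret of order $T/N$ and lie at the bottom of this range. The range collapses to a point when prices are affine in inventory. For constant product pools it does not, and profiles with bounded regret can be far more profitable. A revenue prediction for such pools therefore needs a selection principle beyond small regret per unit time.

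Three questions remain open. First, our bounds apply to exact finite-horizon equilibria, but we do not locate these within the range. Second, we do not know how long the horizon must be for the constructed profiles to have smaller regret than the closed-form fees. Third, the analysis should be extended to a moving oracle price and to non-negative fees.

## Appendix A. Multiple-player model

Let there be $M\ge2$ pools with all $k^{i,j}>0$. In the intensities and in $k^i$, the term for the rival becomes a sum over $j\ne i$. Lemmas 2.1, 2.2 and 5.1, Proposition 4.1 and Remark 3.2 were proved without using $M=2$, so they and (5.1) remain valid. The same is true of the first claim of Theorem 3.1, so the closed-form fees still earn the rates $2\lambda_i+O(1/N)$.

The cross-sensitivities satisfy *detailed balance* if there are $m_i>0$ with $m_ik^{i,j}=m_jk^{j,i}$ for all $i\ne j$. This always holds for two pools. In general it is equivalent to Kolmogorov's criterion $k^{i,j}k^{j,l}k^{l,i}=k^{i,l}k^{l,j}k^{j,i}$ for all distinct $i,j,l$.

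**Theorem A.1.** *(i) Suppose that all price curves are affine on $[-1,1]$ and that detailed balance holds. Then every family of profiles in which all pools have regret $o(T)$ satisfies $\limsup_T|J^i_T/T-2\lambda_i|\le C/N$ for all $i$.*

*(ii) Otherwise there is $\gamma_0>1$ such that every $\gamma\in(1,\gamma_0)$ is sustainable.*

*(iii) If $M$ is even and the pools are identical with $\kappa_{ij}=\kappa$, then every $\gamma$ with $1<\gamma<\cosh^2(M\kappa d/4)$ is sustainable.*

*Proof.* (i) The weights $c_i:=m_i|z_i'|/\Delta^i$ satisfy $c_i\kappa_{ij}z_j'=c_j\kappa_{ji}z_i'$. The proof of Theorem 5.2(i) applies with the function (5.3).

(ii) A rectangle in the coordinates $(i,j)$ has $(G_i,G_j)$ as in (5.2), and $G_l=0$ for all other $l$. Let $\mathcal G\subset\mathbb R^M$ be the span of these vectors. Suppose that $\mathcal G$ misses the open positive orthant. By separation, it is then orthogonal to some non-zero $c\ge0$, that is,
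$$c_i\kappa_{ij}z_j[I']=c_j\kappa_{ji}z_i[I]\quad\text{for all }i\ne j\text{ and all intervals }I,I'.$$
This forces every $c_i$ to be positive and every curve to be affine. It also gives detailed balance with $m_i=c_i\Delta^i/|z_i'|$, contrary to the assumption.

Thus $\mathcal G$ contains a strictly positive vector, and so some integer combination of rectangle vectors is strictly positive. Join the rectangles and slow the loop down as in the proof of Theorem 5.2(ii).

(iii) Split the pools into two equal teams, and let all members of a team follow the same coordinate of the figure eight. A teammate contributes $-\kappa\oint z(u_i)\,du_i=0$ to $G_i$. The computation in Theorem 5.3(i) therefore applies with $\kappa$ replaced by $M\kappa/2$. ∎

**Remark A.2.** Suppose that liquidity is divided among $M$ pools by giving each the trade size $\Delta/M$ and keeping $k^{i,j}=k$. The bound in (iii) is then $\cosh^2(k\Delta d/4)$ for every even $M$, so adding competitors does not remove the gain.
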